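# Two Task Durations Make Collision-Free Robot Scheduling on Paths NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $k$-Robot Scheduling, $k$ robots move on a graph and must complete tasks at fixed vertices as quickly as possible without colliding. Adamson, Flaherty, Potapov and Spirakis showed that their partition algorithm is optimal on paths when all tasks have the same duration. They conjectured that paths admit a polynomial time algorithm for arbitrary durations. We show that, when $k$ is part of the input, the problem on paths is NP-complete for every fixed pair of durations $p<q$, including $1$ and $2$. Moreover, it is NP-hard to achieve an additive error smaller than $\min(p,q-p)$. We complement this by showing that the partition algorithm has additive error at most $d_{\max}-g$, where $d_{\max}$ is the largest duration and $g$ is the greatest common divisor of the durations. For durations $p$ and $2p$ the two bounds coincide. In that setting no polynomial time algorithm has a better additive guarantee than the partition algorithm, unless P = NP.

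## 1. Introduction

Mobile robots can now run experiments by travelling between the workstations of a laboratory [1]. When several robots share a corridor or a rail, a robot at work obstructs those behind it. Adamson, Flaherty, Potapov and Spirakis [2] modelled this as $k$-Robot Scheduling and proved it NP-complete on stars and on planar graphs. For paths they introduced the *partition algorithm*, which gives each robot a block of consecutive tasks. They showed that it is optimal for tasks of equal duration and a $k$-approximation in general. They asked whether this can be improved, and conjectured that arbitrary durations on a path can be handled in polynomial time. In later experiments with Zamaraeva [3], the partition algorithm was optimal on about 95% of small instances with unequal durations.

The closest earlier lower bounds concern quay cranes, which also cannot pass one another. Crane scheduling is NP-hard [4, 5], and Liu et al. [6] proved it strongly NP-hard. These results allow unrestricted processing times. As Remark 1 shows, such reductions already give hardness for robots when durations may be exponentially large. They do not say how far the equal-duration algorithm extends. On identical machines, for example, any fixed number of distinct processing times can be handled in polynomial time [7]. We know of no earlier hardness result for robots on a path with a bounded number of durations.

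On the positive side, assigning consecutive blocks of jobs gives 2-approximations for cranes [8] and for vehicles on a path [9]. On identical machines, Buchem et al. [10] achieve additive error $\varepsilon$ times the largest processing time, for every fixed $\varepsilon>0$. Our results exclude such a scheme for robots on a path, unless P = NP.

**Our Contributions.** We show that the exact algorithm of [2] cannot be extended to even one further duration, whichever two durations are chosen, unless P = NP. This determines the complexity of the problem on paths for every finite set of allowed durations. Table 1 summarises the results.

| Allowed durations | Exact problem | Additive error of the partition algorithm | Additive error that is NP-hard to achieve |
|---|---|---|---|
| $\{p\}$ | Polynomial [2] | $0$ [2] | – |
| $\{1,2\}$ | NP-complete | $\le 1$ | $<1$ |
| $\{p,2p\}$ | NP-complete | $\le p$ | $<p$ |
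| $\{p,q\}$, $p<q$ | NP-complete | $\le q-\gcd(p,q)$ | $<\min(p,q-p)$ |
| $\{1,\dots,d\}$, $d\ge2$ | NP-complete | $\le d-1$ | $<\lfloor d/2\rfloor$ |

*Table 1: Results on paths, with $k$ part of the input. Entries without a citation follow from Theorems 1 and 2.*

Section 2 gives the definitions and the numerical problem from which we reduce. Section 3 proves the lower bound (Theorem 1) and extends it to cycles and tadpoles. Section 4 proves the upper bound (Theorem 2), which also improves the ratio of the partition algorithm from $k$ to $2-1/k$. It ends with the classification (Corollaries 2 and 3).

## 2. Preliminaries

We write $[i,j]$ for the set of integers from $i$ to $j$. The graph is an explicitly given path on $n$ vertices, which we identify with consecutive integers. Robots $R_1,\dots,R_k$ start on vertices $s_1<\dots<s_k$. There are $m$ tasks $t_j=(v_j,d_j)$, with locations $v_1<\dots<v_m$ and positive integer durations $d_j$.

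A *schedule* tells a robot, in each timestep, to cross an edge, to wait, or to work. To complete $t_j$, one robot must work on $v_j$ for $d_j$ consecutive timesteps. A robot stays in place once its schedule ends. Let $\pi_c(\tau)$ be the position of $R_c$ after $\tau$ timesteps. Two robots may not share a vertex or cross the same edge in the same timestep. On a path, this is equivalent to
$$\pi_1(\tau)<\pi_2(\tau)<\dots<\pi_k(\tau)\quad\text{for all }\tau .$$
A set of schedules is *feasible* if it satisfies this condition and completes each task exactly once. Its *time span* is the length of its longest schedule.

**Problem 1** ($k$-Robot Scheduling on paths [2]). Find a feasible set of schedules of minimum time span. We denote this minimum by $\mathrm{OPT}$. The decision version asks whether $\mathrm{OPT}\le L$ for a given $L$.

An algorithm has *additive error* at most $\Delta$ if it always returns a feasible set of schedules with time span at most $\mathrm{OPT}+\Delta$.

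**Example 1.** Take the path $[1,4]$, robots on $1$ and $2$, and tasks $(1,1),(2,1),(3,2),(4,2)$. Each robot can complete the task on its starting vertex, move two steps right, and complete the task there. This has time span $5$. Every split of the tasks into a left block and a right block needs at least $6$ timesteps.

Given a feasible set of schedules, let $l_c$ and $r_c$ be the leftmost and rightmost vertices visited by $R_c$. Let $W_c$ be the total duration of its tasks. The following is immediate.

**Observation 1.** *We have $l_1<\dots<l_k$ and $r_1<\dots<r_k$. The time span is at least $W_c+r_c-l_c$ for every $c$.*

### 2.1. Problems used for the reduction

**Exact Cover by 3-Sets.** Given a universe and a family of three-element subsets, decide whether some subfamily contains each element exactly once. This problem is NP-complete [11, SP2].

**Window Sums.** The input consists of positive integer weights $w_1,\dots,w_M$, a length $N\in[2,M]$, a set of offsets $X\subseteq[1-N,M-1]$, and an integer target $\gamma_x\geq 0$ for each $x\in X$. All numbers are written in unary. The *window* at offset $x$ is $[x+1,x+N]\cap[1,M]$. For $z\in\{0,1\}^M$, let $A_x(z)$ be the sum of $w_iz_i$ over this window. Decide whether some $z$ satisfies $A_x(z)=\gamma_x$ for all $x\in X$.

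This is an equality version of unsplittable flow on a path, with intervals of one length. For arbitrary intervals, unsplittable flow on a path is strongly NP-hard [12, 13]. We need equal lengths because all robots share one time limit, so we give a direct proof. Carrying a choice along a sequence of copies is a device also used in reductions for caching [13, 14].

**Lemma 1.** *Window Sums is NP-hard.*

*Proof.* Take an instance of Exact Cover by 3-Sets with universe $[u+1,2u]$ and sets $S_1,\dots,S_\ell$. We may assume that every element lies in some set. Let $\Sigma_j$ be the sum of the elements of $S_j$. For each $S_j$, create three *light* items whose weights are the elements of $S_j$, and one *heavy* item of weight $\Sigma_j>2u$. Put $N=4\ell$.

Row $0$ lists the items set by set. If some item of row $r$ is directly followed by a strictly heavier one, exchange one such pair to obtain row $r+1$. After at most $N^2$ exchanges we reach a last row, whose weights are non-increasing. Concatenate the rows, and let $w_i$ be the weight in position $i$. We constrain the following windows, whose offsets are all distinct.

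(a) For $j\in[1,\ell-1]$, the window formed by the first $4j$ positions has target $\Sigma_1+\dots+\Sigma_j$.

(b) Every window with offset in $[0,M-N]$ that contains each item exactly once has target $\Sigma_1+\dots+\Sigma_\ell$.

(c) For $\eta\in[u+1,2u]$, the window formed by the positions of the last row with weight at most $\eta$ has target $(u+1)+\dots+\eta$.

We first show that (b) forces all copies of an item to receive the same value. Suppose that row $r+1$ arises by exchanging entries $j$ and $j+1$. Then (b) applies to the offset $rN+t$ for every $t\in[0,N]\setminus\{j\}$. For $t\in[1,N]\setminus\{j,j+1\}$, comparing the offsets $rN+t-1$ and $rN+t$ shows that entry $t$ has the same value in both rows. Comparing $rN+j-1$ and $rN+j+1$ shows that the two exchanged items contribute the same total in both rows. Their weights $w,w'$ differ, so $0,w,w',w+w'$ are distinct. Hence each of the two keeps its value.

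A solution is therefore a selection of items. A selection satisfies (a) and (b) exactly when the selected items of each $S_j$ weigh $\Sigma_j$. This means that it takes either the heavy item alone or the three light items. It satisfies (c) exactly when it contains one item of each weight $\eta\in[u+1,2u]$. Such a selection exists if and only if there is an exact cover. ∎

Our robots will enforce inequalities between prefix sums, so we rewrite the equalities in that form. We use one global inequality to force all the others to be tight, an idea also used by Bonsma, Schulz and Wiese [12].

**Lemma 2.** *From an instance of Window Sums one can compute, in polynomial time, polynomially bounded integers $a_i\ge b_i\ge1$ for $i\in[1,M]$ and $K_x$ for $x\in[1-N,M]$, such that $z\in\{0,1\}^M$ is a solution if and only if*
$$F_x(z):=\sum_{i\le x+N}b_iz_i-\sum_{i\le x}a_iz_i\;\le\;K_x\qquad\text{for all }x\in[1-N,M].\tag{1}$$

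*Proof.* Let $e_i=w_i\cdot|\{x\in X:x<i\le x+N\}|$ and $E=\sum_ie_i$. Set $b_i=(E+1)w_i$ and $a_i=b_i+e_i$. Then
$$F_x(z)=(E+1)A_x(z)-\sum_{i\le x}e_iz_i ,$$
and the last sum lies in $[0,E]$.

For $x\in X$, set $K_x=(E+1)\gamma_x$. The inequality for $x$ is then equivalent to $A_x(z)\le\gamma_x$. Set $K_M=-\sum_{x\in X}\gamma_x$. Since $F_M(z)=-\sum_{x\in X}A_x(z)$, the inequality for $M$ says that $\sum_{x\in X}A_x(z)\ge\sum_{x\in X}\gamma_x$. Together, these inequalities hold exactly when $A_x(z)=\gamma_x$ for all $x\in X$. For every other $x$, set $K_x=\sum_ib_i$, which imposes no condition. ∎

## 3. Hardness Results

This section proves our main theorem. We describe the construction first, and then prove its two directions in Lemmas 3 and 4.

**Theorem 1.** *Fix integers $1\le p<q$. For $k$-Robot Scheduling on paths, with $k$ part of the input and every duration in $\{p,q\}$, it is NP-hard to distinguish $\mathrm{OPT}\le L$ from $\mathrm{OPT}\ge L+\min(p,q-p)$.*

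### 3.1. The construction

Call a task *short* if its duration is $p$, and *long* if it is $q$. The tasks lie in widely separated *cells*. Team $i$ starts just before cell $i-N$ and must travel to the long tasks of cell $i$.

A team consists of *couriers*, one *gate* and $a_i$ *helpers*. Each courier and helper has time for one short task on the way, while the gate has none. The gate travels directly behind the helpers, so they can stop for short tasks only if the gate completes a long task further left. It must take that task from a courier, which displaces $b_i$ couriers and uses up their spare time. Thus the team can gain $a_i$ short tasks in its own cell by giving up $b_i$ short tasks along its route. This choice represents $z_i$.

**Parameters.** Take the numbers of Lemma 2. Set $a_i=b_i=z_i=0$ for $i\notin[1,M]$, and $K_{-N}=F_{-N}(z)=0$. Define
$$H=\max\Big(\sum_ia_i,\ \max_x|K_x|\Big),\qquad \sigma=5H,\qquad \lambda=7H+4q,$$
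$$\omega=(\sigma+3)\lambda,\qquad o_i=2\omega i,\qquad L=(2N+1)\omega .$$
The path is $[o_{1-N}-\omega,\ o_{M+N}+\omega]$. For $i\in[1-N,M+N]$, *cell $i$* is the interval $[o_i,\ o_i+\omega-\lambda]$.

**Robots and long tasks.** For $i\in[1,M+N]$, put
$$\alpha_{i,j}=o_i+(j-1)\lambda+p,\qquad \beta_{i,j}=o_i+j\lambda ,$$
so that $\alpha_{i,j+1}=\beta_{i,j}+p$. Team $i$ has the robots listed below. Each *owns* one or two long tasks in cell $i$ and has a *slack*. These terms are only notation, and any robot may complete any task.

| Robot of team $i$ | Vertices of its long tasks | Slack |
|---|---|---|
| Courier $j\in[1,\sigma]$ | $\alpha_{i,j}$ and $\beta_{i,j}$ | $p$ |
| Gate | $\alpha_{i,\sigma+1}$ and $\beta_{i,\sigma+1}$ | $0$ |
| Helper $j\in[1,a_i]$ | $\beta_{i,\sigma+1}+q-p+j$ | $p$ |

Number all robots in the left-to-right order of the tasks they own. Suppose that $R_c$ owns $\nu_c$ tasks, the rightmost on vertex $y_c$, and has slack $f_c$. Its starting vertex is
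$$s_c=y_c+\nu_cq+f_c-L.\tag{2}$$

Measured from $o_{i-N}-\omega$, courier $j$ of team $i$ starts at $j\lambda+2q+p$. The gate starts at $(\sigma+1)\lambda+2q$, and helper $j$ starts $j$ vertices to the right of the gate. This gives two properties.

- **(P1)** Team $i$ starts to the left of cell $i-N$, and at least $2\lambda$ to the right of every earlier cell.
- **(P2)** A gate and its helpers start on consecutive vertices. All other consecutive robots satisfy $s_{c+1}-s_c\ge\lambda-p>3q$.

**Short tasks.** For $x\in[1-N,M]$, let
$$\delta_x=\sigma+K_{x-1}-K_x\in[3H,7H],\qquad \kappa_x=o_x+(\sigma-b_x)\lambda+p .$$
Place short tasks on the vertices $\kappa_x+1,\dots,\kappa_x+\delta_x$ of cell $x$. For $x\ge1$ we have $\kappa_x=\alpha_{x,\sigma+1-b_x}$, and these tasks lie strictly left of $\beta_{x,\sigma+1-b_x}$ because $p+7H<\lambda$. Hence no vertex holds two tasks. The number of short tasks in the cells up to $x$ is
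$$\sum_{x'=1-N}^{x}\delta_{x'}=\sigma(x+N)-K_x.\tag{3}$$

The instance has polynomial size and can be built in polynomial time.

### 3.2. Correctness of the reduction

**Lemma 3.** *If some $z\in\{0,1\}^M$ satisfies (1), then $\mathrm{OPT}\le L$.*

*Proof.* We first assign the tasks. If $z_i=0$, every robot of team $i$ takes the long tasks it owns, and we call all its couriers *free*. If $z_i=1$, the assignment is as follows.

- The gate takes the long tasks on $\kappa_i$ and $\beta_{i,\sigma+1}$.
- Each courier $j\ge\sigma+1-b_i$ takes the long tasks on $\beta_{i,j}$ and $\alpha_{i,j+1}$.
- The other couriers take their own long tasks and are *free*.
- Helper $j$ takes its own long task and the short task on $\kappa_i+j$.

All long tasks are now assigned, and cell $x\in[1-N,M]$ has $\delta_x-a_xz_x\ge2H$ unassigned short tasks. Put $U_x=K_x-F_x(z)$. Then $U_{-N}=0$, and $0\le U_x\le2H$ by (1) and the choice of $H$. By the definitions of $\delta_x$ and $F_x$,
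$$\sigma-b_{x+N}z_{x+N}=(\delta_x-a_xz_x-U_{x-1})+U_x .$$
The left side is the number of free couriers in team $x+N$, and both terms on the right are non-negative. Give $\delta_x-a_xz_x-U_{x-1}$ of these couriers one short task each in cell $x$. If $x<M$, give the other $U_x$ one short task each in cell $x+1$. This assigns every short task. By (P1) and $N\ge2$, both cells lie between the team's starting vertices and its own cell.

Each robot now walks right without waiting, completes its tasks as it reaches them, and stops on its last task. A gate ends on $y_c$ and has no short task. Any other robot either ends on $y_c$ with at most one short task, or ends on $y_c+p$ with none. By (2), every robot finishes by time $L$.

It remains to check that consecutive robots keep their order. The final vertices $\psi_1,\dots,\psi_k$ are strictly increasing, and each robot works for fewer than $3q$ timesteps. Hence, if $s_{c+1}-s_c>3q$, then
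$$\pi_c(\tau)\le\min(\psi_c,\ s_c+\tau)<\min(\psi_{c+1},\ s_{c+1}+\tau-3q)\le\pi_{c+1}(\tau).$$

By (P2), only a gate and its helpers remain. The helpers of a team move and work in lockstep. If $z_i=0$, they do not stop before their final vertices, which lie beyond that of the gate. If $z_i=1$, they reach their short tasks just as the gate reaches $\kappa_i$. They then stop for $p$ timesteps while the gate stops for $q>p$, and they do not stop again before their final vertices. In both cases the gate stays behind them. ∎

**Lemma 4.** *Let $\Delta=\min(p,q-p)-1$. If $\mathrm{OPT}\le L+\Delta$, then some $z\in\{0,1\}^M$ satisfies (1).*

*Proof.* Fix any feasible set of schedules with time span at most $L+\Delta$. The robots may wait and change direction freely. Observation 1 and (2) give
$$W_c+(r_c-y_c)+(s_c-l_c)\le\nu_cq+f_c+\Delta.\tag{4}$$

*Step 1: every $R_c$ visits $y_c$ and completes exactly $\nu_c$ long tasks.*

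We show by downward induction that $r_c\ge y_c$ and that $R_c$ completes at most $\nu_c$ long tasks. There are $1+\sum_{c'>c}\nu_{c'}$ long tasks on or to the right of $y_c$. By induction, the robots $R_{c+1},\dots,R_k$ do not complete all of them. So one of $R_1,\dots,R_c$ reaches $y_c$, and $r_c\ge y_c$ by Observation 1. Since $f_c+\Delta<q$, inequality (4) now gives $W_c<(\nu_c+1)q$, which completes the induction. There are $\sum_c\nu_c$ long tasks in total, so each $R_c$ completes exactly $\nu_c$.

Let $h_c$ be the number of short tasks completed by $R_c$. Then (4) becomes
$$p\,h_c+(r_c-y_c)+(s_c-l_c)\le f_c+\Delta<\min(f_c+p,\ q),\tag{5}$$
where all three terms on the left are non-negative. Thus gates complete no short task, and other robots complete at most one. Also $R_c$ stays within $[s_c-q,\ y_c+q]$. By (P1) and the spacing of the cells, team $i$ works only in cells $i-N,\dots,i$.

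*Step 2: if some $R_{c'}$ with $c'>c$ completes a long task on or to the left of $y_c$, then $R_c$ reaches the first long task to the right of $y_c$.*

By Step 1, the robots $R_{c+1},\dots,R_k$ complete exactly as many long tasks as lie to the right of $y_c$. So one of those tasks is completed by one of $R_1,\dots,R_c$, and Observation 1 gives the claim.

It follows that the gate of team $i$ completes no task to the left of cell $i$. For $i=1$ there is no long task there. For $i>1$, the last robot of team $i-1$ would have to enter cell $i$, contradicting (5).

*Step 3: if a helper completes a short task on $v$, then the gate of its team completes a task to the left of $v$.*

Let the gate be $R_c$ and the helper be $R_{c+j}$, working on $v$ from time $\tau$ to time $\tau+p$. The helper starts on $s_c+j$, so $\tau\ge v-j-s_c$. Throughout this period, the order of the robots forces $\pi_c\le v-j$. Also $v<y_c$, since $v$ lies in the team's own cell or an earlier one.

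Suppose that both tasks of the gate lie to the right of $v$. We count the timesteps within the time span in which the gate does not work. There are $p$ of them between $\tau$ and $\tau+p$. We claim that there are at least $y_c-s_c$ others.

This is clear if the gate visits $y_c$ before time $\tau$. Otherwise it visits $y_c$ after time $\tau+p$, which takes at least $y_c-(v-j)$ moves after that time. It also has at least $v-j-s_c$ non-working timesteps before time $\tau$. Indeed, either it has not yet worked, in which case all $\tau$ timesteps count, or it has already walked beyond $v$. This proves the claim.

The gate works for $2q$ timesteps, so the time span is at least $(y_c-s_c)+p+2q=L+p$. This exceeds $L+\Delta$, a contradiction.

*Step 4: counting the short tasks.*

Set $z_i=1$ if some helper of team $i$ completes a short task, and $z_i=0$ otherwise.

Suppose that a helper of team $i$ completes a short task on $v$. By Step 3, the gate completes a long task to the left of $v$. By Step 2, that long task lies in cell $i$. Hence $v$ also lies in cell $i$, and the long task is to the left of $\beta_{i,\sigma+1-b_i}$. Now apply Step 2 to each of the $b_i$ couriers $j\in[\sigma+1-b_i,\sigma]$. Each has $r_c\ge y_c+p$, so by (5) it completes no short task.

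We have shown that the couriers of team $i$ complete at most $\sigma-b_iz_i$ short tasks. Its helpers complete at most $a_iz_i$, all in cell $i$. Fix $x\in[1-N,M]$. Only teams $1,\dots,x+N$ can work in the cells up to $x$. By (3),
$$\sigma(x+N)-K_x\le\sum_{i=1}^{x+N}(\sigma-b_iz_i)+\sum_{i\le x}a_iz_i=\sigma(x+N)-F_x(z).$$
This is (1). ∎

*Proof of Theorem 1.* By Lemmas 2 and 3, a positive instance of Window Sums gives $\mathrm{OPT}\le L$. By Lemmas 2 and 4, a negative instance gives $\mathrm{OPT}\ge L+\min(p,q-p)$. Lemma 1 completes the proof. ∎

### 3.3. Extension to cycles and tadpoles

Equal-duration algorithms are also given in [2] for cycles and for tadpoles, which are cycles with a path attached. The same lower bound applies to both.

**Corollary 1.** *Theorem 1 also holds on cycles and on tadpole graphs.*

*Proof.* Extend the constructed path by $L+q$ vertices at each end, and join the two new endpoints. For a tadpole, also attach a path to one of these endpoints. No robot reaches either endpoint in fewer than $L+q$ timesteps. The feasible sets of schedules with time span below $L+q$ are therefore those of the extended path. Lemmas 3 and 4 hold there unchanged, as their proofs do not use the ends of the path. ∎

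**Remark 1.** Theorem 1 uses an unbounded number of robots. If arbitrary durations written in binary are allowed, two robots suffice, by scaling the standard reduction from Partition for two cranes (see [4, 5]). Given positive integers $u_1,\dots,u_\ell$ with sum $2A$, put $\mu=\ell+2$. On the path $[1,\ell+2]$, start the robots on $1$ and $2$. Place a task of duration $2A\mu$ on each endpoint, and one of duration $u_i\mu$ on vertex $i+1$.

Given an equal partition, $R_1$ completes the left endpoint and then one half, while $R_2$ completes the other half and then the right endpoint. The robot $R_2$ reaches that endpoint before $R_1$ moves, and the time span is at most $3A\mu+\ell$. If there is no equal partition, some robot works for at least $3A\mu+\mu$ timesteps.

## 4. Algorithmic Results for Path Graphs

We now bound the additive error of the partition algorithm. We recall the algorithm, check in Lemma 5 that its blocks yield feasible schedules, and compare it with the optimum in Theorem 2.

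**The Partition Algorithm** [2, 3]. For a set $B$ of tasks, let $\mathrm{cost}_c(B)$ be the least time in which $R_c$ could complete $B$ alone, with $\mathrm{cost}_c(\emptyset)=0$. A lone robot does best by walking to the nearer extreme task and then sweeping to the other [2, Lemma 2 and Corollary 2]. If the extreme tasks are on $v\le v'$, this gives
$$\mathrm{cost}_c(B)=\min(|s_c-v|,|s_c-v'|)+(v'-v)+\sum_{t_j\in B}d_j .$$
The algorithm splits $t_1,\dots,t_m$ into consecutive, possibly empty, blocks $B_1,\dots,B_k$ that minimise $\max_c\mathrm{cost}_c(B_c)$. Dynamic programming finds such a split with $O(km^2)$ arithmetic operations.

A robot with an empty block may stand in another robot's way. We therefore take the conversion below as the last step of the algorithm.

**Lemma 5.** *A split into consecutive blocks with maximum cost $\Lambda$ can be converted, in polynomial time, into a feasible set of schedules with time span at most $\Lambda$.*

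*Proof.* Suppose that $B_c$ is empty and that $B_{c-1}$ has a last task $(v,d)$ with $v\ge s_c$. Move this task to $B_c$. The new cost of $R_c$ is $v-s_c+d<v-s_{c-1}+d\le\Lambda$, and the cost of $R_{c-1}$ does not increase. Apply this rule and its mirror image for as long as possible. Each application reduces the total distance from the tasks to the starting vertices of their robots, so there are at most $mn$ applications.

Let $I_c$ be the smallest interval containing the tasks of $B_c$, or $\{s_c\}$ if $B_c$ is empty. Since neither rule applies, $\max I_c<\min I_{c+1}$ for all $c$. Let each robot follow its single-robot schedule. It walks directly to $I_c$ and then remains inside it, so
$$\pi_c(\tau)\le\max(\max I_c,\ s_c-\tau),\qquad \pi_{c+1}(\tau)\ge\min(\min I_{c+1},\ s_{c+1}+\tau).$$
If $\pi_c(\tau)\le s_c-\tau$ or $\pi_{c+1}(\tau)\ge s_{c+1}+\tau$, then $\pi_c(\tau)<\pi_{c+1}(\tau)$, because each robot crosses at most one edge per timestep. Otherwise $\pi_c(\tau)\le\max I_c<\min I_{c+1}\le\pi_{c+1}(\tau)$. ∎

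The next proof rounds a fractional split into consecutive blocks, in the spirit of the 2-approximations of [8, 9].

**Theorem 2.** *On a path, let $d_{\max}$ be the largest duration and $g$ the greatest common divisor of the durations. The partition algorithm returns a feasible set of schedules with time span at most*
$$\mathrm{OPT}+g\left\lfloor\Big(1-\frac1k\Big)\frac{d_{\max}}{g}\right\rfloor .$$
*In particular, the time span is at most $\mathrm{OPT}+d_{\max}-g$ and at most $(2-1/k)\,\mathrm{OPT}$.*

*Proof.* Fix an optimal set of schedules. Put $P_j=d_1+\dots+d_j$ and $Q_c=W_1+\dots+W_c$, so that $P_0=Q_0=0$ and $P_m=Q_k$. If $Q_c$ equals some $P_j$, let $\varphi_c=0$. Otherwise write $Q_c=P_{j-1}+\varphi_cd_j$ with $0<\varphi_c<1$.

At most $k-1$ of the $\varphi_c$ are non-zero. Hence there are reals $0\le\theta<\theta'\le1$, with $\theta'-\theta\ge1/k$, such that no $\varphi_c$ lies strictly between them. Round $Q_c$ to a member $Q'_c$ of $\{P_0,\dots,P_m\}$, downwards if $\varphi_c\le\theta$ and upwards otherwise. The sequence $Q'_c$ is non-decreasing, and
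$$-\theta\, d_{\max}\le Q'_c-Q_c\le(1-\theta')\,d_{\max}.$$

Let $B_c=\{t_j:Q'_{c-1}<P_j\le Q'_c\}$. These are consecutive blocks covering all tasks. The total duration of $B_c$ is $Q'_c-Q'_{c-1}$, which exceeds $W_c$ by at most $(1-1/k)d_{\max}$. The excess is a multiple of $g$, so it is at most $g\lfloor(1-1/k)d_{\max}/g\rfloor$.

We claim that in the optimal schedules $R_c$ visits the vertex of every task $t_j\in B_c$. By the rounding rule, $Q_c>P_{j-1}$ and $Q_{c-1}<P_j$. If $v_j>r_c$, then by Observation 1 none of $R_1,\dots,R_c$ completes any of $t_j,\dots,t_m$, so $Q_c\le P_{j-1}$. If $v_j<l_c$, then $R_1,\dots,R_{c-1}$ complete all of $t_1,\dots,t_j$, so $Q_{c-1}\ge P_j$. Both cases are impossible, which proves the claim.

The walk of $R_c$ in the optimal schedules crosses at most $\mathrm{OPT}-W_c$ edges. Therefore
$$\mathrm{cost}_c(B_c)\le\mathrm{OPT}-W_c+Q'_c-Q'_{c-1}.$$
The algorithm finds a split at least as good as this one, and Lemma 5 gives the main bound. The other two follow because $g$ divides $d_{\max}$ and $d_{\max}\le\mathrm{OPT}$. ∎

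For equal durations $d_{\max}=g$, so Theorem 2 recovers the optimality result of [2, Theorem 6]. Combining our two theorems gives the classification.

**Corollary 2.** *Let $D$ be a fixed, finite, non-empty set of positive integers. With $k$ part of the input and all durations in $D$, $k$-Robot Scheduling on paths is solvable in polynomial time if $|D|=1$, and is NP-complete if $|D|\ge2$.*

*Proof.* Theorem 2 gives the algorithm, and Theorem 1 gives hardness. By Lemma 5, $\mathrm{OPT}\le2n+m\max D$. An optimal set of schedules can therefore be written out and checked in polynomial time, so the problem is in NP. ∎

**Corollary 3.** *Assume that P ≠ NP, and consider paths with $k$ part of the input. For every fixed $p$, the least additive error achievable in polynomial time with durations in $\{p,2p\}$ is exactly $p$, and the partition algorithm achieves it. For every fixed $d\ge2$, the least such error with durations in $[1,d]$ lies between $\lfloor d/2\rfloor$ and $d-1$.*

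*Proof.* The upper bounds follow from Theorem 2. An algorithm with additive error below $\min(p,q-p)$ would distinguish the two cases of Theorem 1. Apply this to the pairs $(p,2p)$ and $(\lfloor d/2\rfloor,d)$. ∎

## 5. Conclusion

We have shown that, unless P = NP, a finite set of durations makes $k$-Robot Scheduling on paths tractable for unbounded $k$ exactly when it has one element. With durations $1$ and $2$, the partition algorithm is within one timestep of the optimum, and saving that timestep is NP-hard.

Two questions remain. For durations in $[1,d]$ with $d\ge3$, our bounds determine the best additive error only to within a factor of two, and its exact value is open. Our reduction also needs many robots, and we do not know whether the problem on paths is fixed-parameter tractable in $k+d_{\max}$.
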